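\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\one}{\mathbf{1}}

\title{A short proof that a reversible Markov chain without cycles\\
cannot be uniformly improved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Markov chain Monte Carlo samplers with the same target are often compared
through their asymptotic variances. \citet{WC} proved a conjecture of
\citet{CH}: if the graph of a reversible chain is a tree with at most one loop,
then every other chain with the same invariant distribution has a strictly
larger asymptotic variance for some function. We give a short, self-contained
proof of this theorem. It compares the probabilities that the two chains assign
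to each walk avoiding a suitably chosen state, and it needs no identities for
hitting or commute times.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo estimates the mean $\pi(f)=\sum_x \pi_x f(x)$ of a real
function $f$ on a finite set $\mathcal I$ by averaging $f$ along a Markov chain
$X_0,X_1,\dotsc$ whose transition matrix $P=(p_{x,y})$ leaves the distribution
$\pi$ invariant. The error of a long run is measured by the asymptotic variance
\[
   \nu(f,P,\pi)=\lim_{n\to\infty} n\,
   \mathbb E\Big[\Big(\frac1n\sum_{m=0}^{n-1}f(X_m)-\pi(f)\Big)^2\Big],
\]
which is the same for every law of $X_0$.

There are two well-known ways to improve a reversible chain for all $f$ at once.
\citet{P} showed that it helps to move probability off the diagonal, which can
be done when two diagonal entries are positive. \citet{SGS} and \citet{CH}
showed that it helps to add a nonreversible flow around a cycle in the graph of
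the chain; see \citet{HC} for the use of several cycles. \citet{CH} conjectured
that when neither method applies, no improvement exists. The competing chain may
be nonreversible, so criteria for comparing two reversible chains, such as those
of \citet{NR}, do not settle the question.

\citet{WC} proved the conjecture, and theirs is the only earlier proof that we
know. They quote a formula for $\nu$ and three identities for hitting times, and
derive from these two lemmas on functions supported on three states. They then
remove the leaves of the tree one at a time, bounding an escape probability at
each stage and analyzing the case of equality.

The proof below uses only a classical formula for $\nu$, which we also prove. We
keep two ideas of Wu and Chen: to look first at the states far from the loop,
and to use a function on three states, scaled so that a mixed term decides the
comparison. The new step is an inequality between the probabilities of
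individual walks. It replaces the three identities, the two lemmas and the
analysis of escape probabilities. Section~2 contains the notation and the
variance formula, Section~3 proves the theorem, and Section~4 concludes.

\section{Preliminaries}

As in \citet{WC}, all transition matrices are irreducible and have invariant
distribution $\pi$, so $\pi_x>0$ for every $x$. They may be periodic. The graph
of a reversible $P$ has vertex set $\mathcal I$, and joins $x$ to $y$ when
$p_{x,y}>0$. A positive diagonal entry gives a loop. The graph is called acyclic
if it is a tree once its loops are deleted. We write $\one_x$ for the indicator
function of the state $x$.

\begin{definition}
A \emph{walk} is any finite sequence of states $\gamma=(x_0,\dotsc,x_m)$ with
$m\ge0$. Its \emph{weight} is $w(\gamma)=p_{x_0,x_1}\dotsm p_{x_{m-1},x_m}$,
which is $1$ if $m=0$. For $x,y\ne j$, let $N_j(x,y)$ be the total weight of the
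walks from $x$ to $y$ that avoid $j$.
\end{definition}

Thus $N_j(x,y)$ is the expected number of visits to $y$ before the chain started
at $x$ reaches $j$. It is finite by irreducibility. The next lemma and its proof
are standard: one solves Poisson's equation by stopping at $j$ and then forms a
martingale. See \citet{GI} for an account of this method.

\begin{lem}\label{L}
For any transition matrix $P$, any state $j$ and any $f$ with $\pi(f)=0$,
\[
   \nu(f,P,\pi)=2\sum_{x,y\ne j}\pi_x f(x)N_j(x,y)f(y)-\pi(f^2).
\]
\end{lem}

\begin{proof}
Put $u(j)=0$ and $u(x)=\sum_{y\ne j}N_j(x,y)f(y)$ for $x\ne j$. Splitting off
the first step of a walk gives $u-Pu=f$ away from $j$. Both sides have
$\pi$-mean zero, so they also agree at $j$. Hence
\[
   \sum_{m=0}^{n-1}f(X_m)
   =\sum_{m=0}^{n-1}\big[u(X_{m+1})-Pu(X_m)\big]+u(X_0)-u(X_n).
\]
The term $u(X_0)-u(X_n)$ is bounded. The terms in brackets are martingale
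differences, hence orthogonal, and their second moments are $\mathbb E\,h(X_m)$,
where $h=P(u^2)-(Pu)^2$. By the ergodic theorem, the average of these moments
tends to $\pi(h)$. Therefore
\[
   \nu(f,P,\pi)=\pi(h)=\pi(u^2)-\pi\big((u-f)^2\big)=2\pi(fu)-\pi(f^2).
   \qedhere
\]
\end{proof}

\section{Main result}

We now prove the theorem. Primes mark the quantities that belong to $P'$.

\begin{thm}[\citealp{WC}]\label{T}
Suppose that $P$ is reversible, has an acyclic graph, and has at most one
nonzero diagonal entry. If a transition matrix $P'$, reversible or not,
satisfies $\nu(f,P',\pi)\le\nu(f,P,\pi)$ for every real function $f$, then
$P'=P$.
\end{thm}

\begin{proof}
Assume that $P'\ne P$. Root the tree of $P$ at the state with a loop, or
anywhere if there is no loop. Call a state \emph{changed} if its row or its
column in $P'-P$ is nonzero. Both matrices are stochastic and preserve $\pi$, so
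a nonzero row or column of $P'-P$ has at least two nonzero entries. In
particular, at least two states are changed. Let $i$ be a changed state farthest
from the root. It is not the root, so it has a parent $j$. Since row $i$ or
column $i$ of $P'-P$ has two nonzero entries, there is a state $k\ne j$,
possibly $k=i$, such that
\begin{equation}\label{E1}
   p'_{i,k}\ne p_{i,k}\quad\text{or}\quad p'_{k,i}\ne p_{k,i}.
\end{equation}

We claim that
\begin{equation}\label{E2}
   w'(\gamma)\ge w(\gamma)
   \quad\text{for every walk $\gamma$ that avoids $j$ and starts or ends at $i$.}
\end{equation}
This is clear if $w(\gamma)=0$. If $w(\gamma)>0$, then $\gamma$ moves in the
graph of $P$ without visiting $j$, so it stays among $i$ and its descendants.
These states have no loops, so each step of $\gamma$ has an endpoint farther
from the root than $i$. That endpoint is not changed, and therefore
$w'(\gamma)=w(\gamma)$.

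By \eqref{E1}, the inequality \eqref{E2} is strict for at least one of the
one-step walks $(i,k)$ and $(k,i)$. Put
$D(x,y)=\pi_x\big[N'_j(x,y)-N_j(x,y)\big]$. Summing \eqref{E2} over walks gives
\[
   D(i,i)\ge0\qquad\text{and}\qquad D(i,k)+D(k,i)>0.
\]
For $t>0$, let $f=t\one_i+\one_k-c\one_j$, where $c=(t\pi_i+\pi_k)/\pi_j$ makes
$\pi(f)=0$. By Lemma~\ref{L},
\[
   \nu(f,P',\pi)-\nu(f,P,\pi)
   =2t^2D(i,i)+2t\big[D(i,k)+D(k,i)\big]+2D(k,k).
\]
The right side is positive for large $t$, contrary to the hypothesis.
\end{proof}

\begin{rmk}
The proof tests the two chains only on mean-zero functions supported on at most
three states. Two states would not suffice. Take $\pi=(1,2,2,1)/6$ and
\[
   P=\begin{pmatrix}
      0&1&0&0\\ 1/2&0&1/2&0\\ 0&1/2&0&1/2\\ 0&0&1&0
   \end{pmatrix},
   \qquad
   P'=\begin{pmatrix}
      0&1&0&0\\ 0&0&1&0\\ 0&1/2&0&1/2\\ 1&0&0&0
   \end{pmatrix}.
\]
For $(x,y)=(1,2)$, $(1,3)$, $(1,4)$, $(2,3)$, $(4,2)$ and $(4,3)$, the chain
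$P'$ cannot return to $x$ without visiting $y$, so $N'_y(x,x)=1\le N_y(x,x)$. By
Lemma~\ref{L}, $P'$ is at least as good as $P$ for every mean-zero function
supported on two states. With root $4$, the proof above selects
$(i,j,k)=(1,2,4)$ and yields $\nu(f,P',\pi)-\nu(f,P,\pi)=(t-1)/3$.
\end{rmk}

\section{Conclusion}

The theorem of \citet{WC} follows from the classical variance formula and one
observation. Suppose that a chain on a tree with at most one loop is altered,
and consider a changed state farthest from the root. Among the walks that start
or end there and avoid its parent, none loses weight and at least one gains
weight. This raises the asymptotic variance of a function supported on at most
three states, so the altered chain cannot be uniformly better.

\begin{thebibliography}{9}

\bibitem[Chen and Hwang(2013)]{CH}
Chen, T.-L., Hwang, C.-R., 2013. Accelerating reversible Markov chains.
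Statistics and Probability Letters 83 (9), 1956--1962.

\bibitem[Glynn and Infanger(2024)]{GI}
Glynn, P.~W., Infanger, A., 2024. Solution representations for Poisson's
equation, martingale structure, and the Markov chain central limit theorem.
Stochastic Systems, doi:10.1287/stsy.2022.0001.

\bibitem[Hua and Chen(2022)]{HC}
Hua, C.-W., Chen, T.-L., 2022. On multiple acceleration of reversible Markov
chain. Statistics and Probability Letters 189, 109559.

\bibitem[Neal and Rosenthal(2025)]{NR}
Neal, R.~M., Rosenthal, J.~S., 2025. Efficiency of reversible MCMC methods:
elementary derivations and applications to composite methods. Journal of Applied
Probability 62, 188--208.

\bibitem[Peskun(1973)]{P}
Peskun, P.~H., 1973. Optimum Monte-Carlo sampling using Markov chains.
Biometrika 60 (3), 607--612.

\bibitem[Sun et~al.(2010)]{SGS}
Sun, Y., Gomez, F., Schmidhuber, J., 2010. Improving the asymptotic performance
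of Markov chain Monte-Carlo by inserting vortices. Advances in Neural
Information Processing Systems 23, 2235--2243.

\bibitem[Wu and Chen(2018)]{WC}
Wu, C.-H., Chen, T.-L., 2018. On the asymptotic variance of reversible Markov
chain without cycles. Statistics and Probability Letters 137, 224--228.
arXiv:1712.03808.

\end{thebibliography}

\end{document}
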